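# A Short Proof of the Decoding Guarantee for Sparse Vector Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse vector coding (SVC) carries a short packet in the support of a sparse vector. The main theorem of Ji, Park, and Shim bounds its decoding success probability in terms of the maximum column correlation $\mu^*$. In this paper, we give a short, self-contained proof of a bound that is stronger than the published one whenever $\mu^*\ge 1/2$, a range containing the reported operating point $\mu^*\approx0.7$. This restriction cannot be removed: we show that the published inequality is false below $1/2$. Its derivation drops a factor of two, and once that factor is restored, our bound implies the theorem for every $\mu^*$. The proof treats all competing columns at once, using only a geometric series, a Gaussian integral, and Jensen's inequality.

## I. Introduction

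Ultra reliable and low latency communication requires packets of a few bits to be delivered with error rates near $10^{-5}$. For this task, Ji, Park, and Shim [1] introduced SVC, in which the message selects a few columns of a spreading codebook and a greedy decoder identifies them. Such small error rates are costly to simulate, so a closed-form guarantee is valuable. Theorem 1 of [1] offers one for two active columns under Rayleigh fading.

Our aim is to prove that guarantee simply, in its correct form. The main obstacle is its product form $(1-\epsilon)^n$. The decision statistics are dependent, and the union bound gives only the weaker $1-n\epsilon$. The key idea is that integer steps along the constraint directions bring any noise vector into a region of correct decoding, with a fixed gain in Gaussian density per step. Summing over the steps gives one geometric series per competing column, and hence the product.

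Earlier analyses obtain a product in two ways. The proof in [1] compares the correct column with each competitor and multiplies the probabilities as though the comparisons were independent. The same step appears in the extension [2]. Rigorous analyses of greedy recovery [3], [4] instead invoke the Šidák–Khatri inequality [5], [6], whose usual short proof rests on the Prékopa–Leindler inequality (see [7, Sec. 3.3.2]). Our Lemma 1 is a known consequence of the Šidák–Khatri inequality, but we prove it directly and need neither result. Its proof is modeled on the optimality conditions of the Lasso [8] and on the summation of Gaussian mass over lattice translates, as in [9]. Conditioning on the noise along the transmitted signal is also a familiar device, used in the tangential bound [10]. Averaging over the channel last follows [1].

Section II reviews the model and the published bound. Section III states and proves the guarantee. Section IV shows that its constant cannot be improved, and Section V concludes.

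## II. SVC Model and the Published Bound

### A. Encoding and Decoding

We use the model and normalization of [1, Sec. IV and App. B]. Fix a codebook $\mathbf C=[c_{ki}]\in\{\pm1\}^{m\times N}$ and a packet whose nonzero entries are $s_p=1$ and $s_q=j$, with $p\ne q$. The channel $\mathbf h\sim\mathcal{CN}(\mathbf 0,\mathbf I_m)$ is known to the receiver. With the channel phases removed, the received vector is

$$
\mathbf y=\boldsymbol\phi_p+j\boldsymbol\phi_q+\mathbf v,\qquad 
\boldsymbol\phi_i=\big[\,|h_1|c_{1i}\ \cdots\ |h_m|c_{mi}\,\big]^T, \tag{1}
$$

where $\mathbf v\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I_m)$ is independent of $\mathbf h$. Each $\boldsymbol\phi_i$ is real and has Euclidean norm $\|\mathbf h\|$. Put

$$
\mathbf u_i=\boldsymbol\phi_i/\|\mathbf h\|,\qquad \mu_{il}=\mathbf u_i^T\mathbf u_l,\qquad \mu^*=\max_{i\ne l}|\mu_{il}|.
$$

In the first iteration, the decoder selects the index $\hat p$ maximizing $|\mathbf u_i^T\Re\mathbf y|$. In the second, it selects the index $\hat q$ maximizing $|\mathbf u_i^T\Im(\mathbf y-\boldsymbol\phi_{\hat p})|=|\mathbf u_i^T\Im\mathbf y|$. Decoding succeeds if $\{\hat p,\hat q\}=\{p,q\}$.

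The correlation $\mu^*$ varies with the channel, so we let $P_{succ}$ denote the success probability given $\mu^*$. Unconditional bounds follow by averaging. Note that $\mu^*$ depends only on the direction $\mathbf h/\|\mathbf h\|$. By rotation invariance, it is independent of $\|\mathbf h\|$.

### B. The Published Bound

For $\rho\ge0$, define the nondecreasing function

$$
B(\rho)=\left[1-\Big(1+\frac{\rho}{\sigma^2}\Big)^{-m}-\Big(1+\frac1{\sigma^2}\Big)^{-m}\right]_+^{2N},
$$

where $[x]_+=\max(x,0)$. Theorem 1 of [1] asserts that

$$
P_{succ}\ge B\big((1-\mu^*)^2\big). \tag{2}
$$

The positive part is implicit in [1]. Without it, the bound would tend to one as $\sigma\to\infty$.

In the proof of [1, Lemma 3], the mean of $\exp\big(-\|\mathbf h\|^2(1-\mu^*)^2/(2\sigma^2)\big)$ is evaluated without the factor $2$ in the denominator. Restoring that factor turns (2) into

$$
P_{succ}\ge B\big((1-\mu^*)^2/2\big). \tag{3}
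$$

## III. SVC Performance Analysis

In this section, we prove a single bound that yields both (3) and the valid range of (2). We need one lemma about Gaussian vectors.

**Lemma 1.** *Let $\mathbf a_1,\dots,\mathbf a_n\in\mathbb R^m$ be unit vectors, $\mathbf Z\sim\mathcal N(\mathbf 0,\mathbf I_m)$, and $t>0$. Then*

$$
\mathrm P\Big(\max_i|\mathbf a_i^T\mathbf Z|<t\Big)\ge\big(1-e^{-t^2/2}\big)^n .
$$

*Proof:* Let $\mathbf A=[\mathbf a_1\cdots\mathbf a_n]$. Given $\mathbf z\in\mathbb R^m$, choose $\mathbf k\in\mathbb Z^n$ minimizing

$$
J(\mathbf k)=\|\mathbf z-t\mathbf A\mathbf k\|^2+t^2\|\mathbf k\|_1,
$$

and set $\mathbf r=\mathbf z-t\mathbf A\mathbf k$. A minimizer exists since $J(\mathbf k)\ge t^2\|\mathbf k\|_1$. Adding $\delta=\pm1$ to $k_i$ cannot decrease $J$, which means that

$$
2\delta\,\mathbf a_i^T\mathbf r\le t\,\big(1+|k_i+\delta|-|k_i|\big).
$$

The right side is at most $2t$, and it is zero when $\delta k_i<0$. Hence $\mathbf r$ lies in

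$$
D_{\mathbf k}=\{\mathbf r:\ |\mathbf a_i^T\mathbf r|\le t\ \text{ and }\ k_i\,\mathbf a_i^T\mathbf r\ge0\ \text{ for all } i\}.
$$

Let $f$ be the density of $\mathbf Z$ and let $\epsilon=e^{-t^2/2}$. The inequality $J(\mathbf k)\le J(\mathbf 0)$ reads $f(\mathbf z)\le\epsilon^{\|\mathbf k\|_1}f(\mathbf r)$. Thus, for every $\mathbf z$,

$$
f(\mathbf z)\le\sum_{\mathbf k\in\mathbb Z^n}\epsilon^{\|\mathbf k\|_1}\,(f\,1_{D_{\mathbf k}})(\mathbf z-t\mathbf A\mathbf k).
$$

Integrating term by term and using $D_{\mathbf k}\subseteq D_{\mathbf 0}$, we get

$$
1\le\int_{D_{\mathbf 0}}f(\mathbf r)\sum_{\mathbf k:\ \mathbf r\in D_{\mathbf k}}\epsilon^{\|\mathbf k\|_1}\,d\mathbf r=\frac{\mathrm P(\mathbf Z\in D_{\mathbf 0})}{(1-\epsilon)^n}.
$$

For the equality, note that for almost every $\mathbf r$ no $\mathbf a_i^T\mathbf r$ vanishes. Each $k_i$ then runs over $0,1,2,\dots$ or over $0,-1,-2,\dots$, and contributes the factor $1/(1-\epsilon)$. Since $\mathrm P(|\mathbf a_i^T\mathbf Z|=t)=0$, the lemma follows. ∎

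We can now state the guarantee.

**Theorem 1.** *For every codebook, every packet, and every $\sigma>0$,*

$$
P_{succ}\ge\left(1-\Big(1+\frac{1-\mu^*}{2\sigma^2}\Big)^{-m}\right)^{2N-2}. \tag{4}
$$

*In particular, (3) always holds, and (2) holds whenever $\mu^*\ge1/2$.*

At the value $\mu^*=0.7$ reported in [1], the coefficient of $1/\sigma^2$ rises from $0.09$ in (2) to $0.15$ in (4). The same reliability is therefore certified at a signal-to-noise ratio at least $2.2$ dB lower.

To prove the theorem, we first consider one iteration. Let $\mathcal S^1$ be the event that $p$ is the unique maximizer of $|\mathbf u_i^T\Re\mathbf y|$. Let $\mathcal S^2$ be the event that $q$ is the unique maximizer of $|\mathbf u_i^T\Im\mathbf y|$.

**Lemma 2.** *With $\beta=(1-\mu^*)/(2\sigma^2)$,*

$$
\mathrm P(\mathcal S^\ell\mid\mathbf h)\ge\big(1-e^{-\beta\|\mathbf h\|^2}\big)^{N-1},\qquad \ell=1,2.
$$

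*Proof:* The two cases are identical, so take $\ell=1$. Fix $\mathbf h$. We may assume $\mu^*<1$, since otherwise the bound is zero. By (1),

$$
\mathbf Y:=\frac{\sqrt2}{\sigma}\,\Re\mathbf y=\lambda\mathbf u_p+\mathbf Z,\qquad \lambda=\frac{\sqrt2\,\|\mathbf h\|}{\sigma},\quad \mathbf Z\sim\mathcal N(\mathbf 0,\mathbf I_m).
$$

The correct column has statistic $X=\mathbf u_p^T\mathbf Y\sim\mathcal N(\lambda,1)$. For $i\ne p$, write $\mathbf u_i=\mu_{ip}\mathbf u_p+\sqrt{1-\mu_{ip}^2}\,\mathbf a_i$ with a unit vector $\mathbf a_i\perp\mathbf u_p$. By this orthogonality, the family $(\mathbf a_i^T\mathbf Z)_{i\ne p}$ is independent of $X$.

Set $\kappa=\sqrt{(1-\mu^*)/(1+\mu^*)}$. Since $|\mu_{ip}|\le\mu^*$, we have $\kappa\sqrt{1-\mu_{ip}^2}\le1-|\mu_{ip}|$. So if $|\mathbf a_i^T\mathbf Z|<\kappa|X|$ for all $i\ne p$, then

$$
|\mathbf u_i^T\mathbf Y|\le|\mu_{ip}|\,|X|+\sqrt{1-\mu_{ip}^2}\;|\mathbf a_i^T\mathbf Z|<|X|
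$$

for all $i\neq p$, and $\mathcal S^1$ occurs. Applying Lemma 1 given $X$, and then Jensen's inequality, we obtain

$$
\mathrm P(\mathcal S^1\mid\mathbf h)\ge\mathrm E_X\Big[\big(1-e^{-\kappa^2X^2/2}\big)^{N-1}\Big]\ge\Big(1-\mathrm E_X\big[e^{-\kappa^2X^2/2}\big]\Big)^{N-1}.
$$

Finally, completing the square and using $\kappa^2/(1+\kappa^2)=(1-\mu^*)/2$ gives

$$
\mathrm E_X\big[e^{-\kappa^2X^2/2}\big]=\frac1{\sqrt{1+\kappa^2}}\exp\Big(-\frac{\kappa^2\lambda^2}{2(1+\kappa^2)}\Big)\le e^{-\beta\|\mathbf h\|^2}. \qquad ∎
$$

*Proof of Theorem 1:* Decoding succeeds on $\mathcal S^1\cap\mathcal S^2$. Given $\mathbf h$, these two events are independent, because $\Re\mathbf v$ and $\Im\mathbf v$ are. Also, $\|\mathbf h\|^2$ is independent of $\mu^*$ and is a sum of $m$ independent unit exponentials, so $\mathrm E[e^{-\beta\|\mathbf h\|^2}\mid\mu^*]=(1+\beta)^{-m}$. Lemma 2 and Jensen's inequality now give

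$$
P_{succ}\ge\mathrm E\Big[\big(1-e^{-\beta\|\mathbf h\|^2}\big)^{2N-2}\,\Big|\,\mu^*\Big]\ge\big(1-(1+\beta)^{-m}\big)^{2N-2},
$$

which is (4). The right side is at least $B(\rho)$ for every $0\le\rho\le(1-\mu^*)/2$. This range always contains $(1-\mu^*)^2/2$, and it contains $(1-\mu^*)^2$ when $\mu^*\ge1/2$. ∎

## IV. Sharpness of the Bound

In this section, we show that no decoder admits a coefficient larger than $(1-\mu^*)/2$. This explains the threshold $1/2$ and is not used in the proof of Theorem 1.

**Theorem 2.** *Let $0\le\mu<1$ and $\rho>(1-\mu)/2$. There exist $\eta>0$ and a sequence of codebooks and noise levels, with $N=3$ and $m\to\infty$, such that:*

1. *$\mu^*\to\mu$ in probability;*
2. *for all large $m$ and every decoder, some packet has unconditional success probability at most $B(\rho)-\eta$.*

The proof is given in the Appendix.

Given $\mu<1/2$, choose $\rho$ strictly between $(1-\mu)/2$ and $(1-\mu)^2$. Then $B((1-\mu^*)^2)\ge B(\rho)$ with probability tending to one. Averaging (2) would give a success probability of at least $B(\rho)-o(1)$, contradicting Theorem 2. Thus (2) is false in general below $1/2$. This is so whether it is read conditionally on $\mu^*$, averaged over $\mu^*$, or evaluated at the typical value of $\mu^*$.

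The failure occurs at error rates of practical interest. Take three orthogonal codebook columns and $\sigma^2=m/16$. As $m\to\infty$, (2) promises an error rate of at most $12e^{-16}<1.4\times10^{-6}$. By (5) below, the limiting error rate of the worst packet is at least $Q(4)>3.1\times10^{-5}$, where $Q$ is the standard Gaussian tail function.

## V. Conclusion

We have derived the SVC decoding guarantee from one elementary Gaussian lemma. The argument dispenses with the pairwise error probabilities, sign cases, tail estimates, and chi-squared density used in [1]. It needs neither independence among the competing statistics nor an imported correlation inequality. It proves the published bound for $\mu^*\ge1/2$, which is the best possible threshold, and the corrected bound for all $\mu^*$. The approximate extension to more than two active columns stated in [1] is not addressed here.

## Appendix: Proof of Theorem 2

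For $b,b'\in\{\pm1\}$, let a fraction $(1+b\mu)/4+o(1)$ of the rows of $\mathbf C$ equal $(1,b,b')$. Set $\sigma^2=m/x$, where $x>0$ is chosen below. Each average $\frac1m\sum_k|h_k|^2c_{ki}c_{kl}$ has mean $\frac1m\sum_kc_{ki}c_{kl}$ and variance $1/m$. Hence, in probability,

$$
\|\mathbf h\|^2/\sigma^2\to x,\qquad \mu_{12}\to\mu,\qquad \mu_{13}\to0,\qquad\mu_{23}\to0 .
$$

In particular, $\mu^*\to\mu$.

The packets $(p,q)=(1,3)$ and $(2,3)$ have different supports. Their noiseless received vectors are at squared distance $2\|\mathbf h\|^2(1-\mu_{12})$, and the noise variance per real dimension is $\sigma^2/2$. Given $\mathbf h$, the average of their two error probabilities is minimized by choosing the nearer vector. For any decoder, the unconditional average is therefore at least

$$
\mathrm E\left[Q\Big(\frac{\|\mathbf h\|\sqrt{1-\mu_{12}}}{\sigma}\Big)\right]\longrightarrow Q\big(\sqrt{(1-\mu)x}\big), \tag{5}
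$$

where the limit follows from bounded convergence. On the other hand,

$$
1-B(\rho)\longrightarrow1-\big[1-e^{-\rho x}-e^{-x}\big]_+^6\le6e^{-\rho x}+6e^{-x}. \tag{6}
$$

As $x\to\infty$, the limit in (5) is $\exp\big(-(1-\mu)x/2-o(x)\big)$. Both $\rho$ and $1$ exceed $(1-\mu)/2$, so for large $x$ this limit exceeds the right side of (6). Fix such an $x$ and let $\eta$ be half the difference. ∎
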